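# A Comparison Proof of Convergence for an Adaptive Distributed Observer under Communication Link Faults

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the convergence theorem of Xu, Dai, Suleman and Shi for an adaptive distributed observer under communication link faults. The three estimation errors are handled by one comparison lemma and two explicit barriers. The network is directed and rooted at the leader, the faults preserve signs and are bounded together with their derivatives, and the graph constants in the original statement are finite. For constant formation displacements and a leader of at most polynomial growth, all errors converge exponentially under a gain condition weaker than the original one, whose constant $\kappa_0$ is taken to be positive as in the original paper. The restrictions on the displacements and the leader are necessary for the original conclusion. If the leader matrix has no eigenvalue with positive real part, any positive state observer gains suffice.

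## I. Introduction

In leader-follower formation control, the leader's information usually reaches only some of the followers. A distributed observer lets every follower reconstruct it from neighboring estimates. The adaptive distributed observer of Cai and Huang [1] estimates both the state and the dynamics matrix of the leader. Liu and Huang [2] prove its exponential convergence over directed switching networks, for any positive constant gains shared by all followers and a leader with distinct eigenvalues on the imaginary axis.

Communication faults make the edge weights unknown and time-varying. Observers for this setting are developed in [3], [4]. Xu, Dai, Suleman and Shi [5] also estimate the formation displacements, and feed the estimates to local predictive controllers. Their main theorem [5, Theorem 1] asserts that the observer signals are bounded and that the estimation errors vanish. Its proof uses three Lyapunov functions, two of them of the type introduced in [6]. It also needs a diagonal matrix inequality quoted from [3], nine applications of Young's inequality, and Barbalat's lemma. We know of no shorter proof in the literature.

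Another approach to consensus follows the largest error in the network. Moreau [7] uses the extreme components of the state to treat time-varying graphs, and weighted maximum norms are standard for positive systems [8]. The theorem in [7] requires bounded coefficients, however, and boundedness of the adaptive gains is part of what must be proved here.

We avoid this difficulty with a barrier that needs only a lower bound on the gains. It is a graph version of the classical exponential barrier in the maximum principle for elliptic equations [9, Ch. 3]. The contributions are as follows:

- Theorem 1 of [5] is proved by a first-contact argument and Jensen's inequality. No result of [1]–[9] is invoked. The error estimate uses just one property of the adaptive gains: they are at least one.
- Under Assumptions 1–4 below, the same proof gives exponential convergence, admits polynomially growing leaders, and lowers the gain threshold. The new threshold does not depend on the initial estimation errors.

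The controller analysis [5, Theorem 2] is a separate result and is not treated here.

Section II formulates the problem. Section III recalls the observer and the original statement. Section IV contains the proof, Section V gives two examples concerning the hypotheses, and Section VI concludes.

*Notation.* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $1_M$ is the all-ones vector. Vector inequalities are entrywise. A signal *converges exponentially* if its norm is at most $Ke^{-\nu t}$ for some $K,\nu>0$, which may depend on the initial conditions.

## II. Problem Formulation

### A. Multi-agent System and Communication Faults

There are $M$ followers, labeled $1,\dots,M$, and a leader, labeled $0$, with dynamics

$$\dot\xi_0=S_0\xi_0,\qquad \xi_0\in\mathbb R^N .$$

Follower $i$ has a desired displacement $\Delta_i\in\mathbb R^N$ from the leader. The followers' own dynamics do not enter the observer.

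Let $a_{ij}(t)\ge0$ be the weight of the link from node $j$ to follower $i$, that is, its nominal weight plus an unknown fault. In particular, $a_{i0}(t)$ is the pinning weight.

**Assumption 1.** The weights are bounded and differentiable, with bounded derivatives. Each has the same sign as its nominal value.

**Assumption 2.** Every follower can be reached from the leader by a directed path.

These are Assumptions 2 and 4 of [5]. Put $d_i(t)=\sum_{j=0}^M a_{ij}(t)>0$ and $\bar d=\sup_{i,t}d_i(t)$. For scalars, vectors or matrices $z_1,\dots,z_M$, define

$$(Hz)_i=\sum_{j=0}^M a_{ij}(t)\,(z_i-z_j),\qquad z_0:=0. \tag{1}$$

Thus $H(t)$ is the sum of the Laplacian and the pinning matrix, written $\mathcal L^f_{\mathcal B}(t)$ in [5].

For $x\in\mathbb R^M$, the inequality $Hx\ge0$ implies $x\ge0$. Indeed, if $x$ had a negative minimum at node $i$, then by (1) every in-neighbor of $i$ would attain it too. Following a path back to the leader would give $x_0<0$, which is false. Applying this to $\pm x$ shows that $H$ is invertible. Hence

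$$p(t)=H(t)^{-1}1_M$$

is nonnegative and differentiable. With $p_0=0$, it satisfies

$$\sum_{j=0}^M a_{ij}(p_i-p_j)=1,\qquad\text{and therefore}\qquad p_i\ge 1/\bar d . \tag{2}$$

**Assumption 3.** The constants $\bar p=\sup_{i,t}p_i(t)$ and $\beta=\sup_{i,t}|\dot p_i(t)|$ are finite.

### B. Estimation Objective

Follower $i$ maintains estimates $\hat\xi_i,\hat S_i,\hat\Delta_i$. The objective is to drive the errors

$$\tilde\xi_i=\hat\xi_i-\xi_0,\qquad \tilde S_i=\hat S_i-S_0,\qquad \tilde\Delta_i=\hat\Delta_i-\Delta_i$$

to zero with bounded adaptive gains.

**Assumption 4.** The displacements $\Delta_i$ are constant, and $\|\xi_0(t)\|$ grows at most polynomially.

Remark 1 explains why Assumptions 3 and 4 lose nothing relative to [5].

## III. Distributed Observer

### A. Adaptive Leader Observer

The local errors of [5], which each follower computes from neighborhood information, equal

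$$\epsilon_{\xi_i}=(H\tilde\xi)_i,\qquad \epsilon_{S_i}=(H\tilde S)_i,\qquad \epsilon_{\Delta_i}=(H\tilde\Delta)_i .$$

The observer is

$$
\begin{aligned}
\dot{\hat\xi}_i&=\hat S_i\hat\xi_i-c_{\xi_i}\epsilon_{\xi_i},\\
\dot{\hat S}_i&=-(c_{S_i}+\dot c_{S_i})\,\epsilon_{S_i},&\qquad \dot c_{S_i}&=\|\epsilon_{S_i}\|_F^2,\\
\dot{\hat\Delta}_i&=-(c_{\Delta_i}+\dot c_{\Delta_i})\,\epsilon_{\Delta_i},&\qquad \dot c_{\Delta_i}&=\|\epsilon_{\Delta_i}\|^2 .
\end{aligned}\tag{3}
$$

Here $\|\cdot\|_F$ is the Frobenius norm, $c_{S_i}(0)\ge1$, $c_{\Delta_i}(0)\ge1$, and the $c_{\xi_i}$ are positive constants. Write $\underline c=\min_i c_{\xi_i}$.

### B. The Original Statement

Let $P=\operatorname{diag}(p)$ and $Q=PH+H^\top P$. In our notation, the constants of [5, Theorem 1] are

$$\kappa_0=\inf_t\lambda_{\min}(Q(t)),\qquad \kappa_1=\bar p^2,\qquad \kappa_2=\beta^2,\qquad \kappa_4=\bar p^2\|S_0\|^2,$$

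together with $\kappa_3,\kappa_5\ge0$. The last two bound squared norms of terms containing $\dot H$ and $\tilde S$, respectively, and vanish when those terms do. Our proof does not need their values.

Under Assumptions 1 and 2, that theorem asserts that all observer signals are bounded and all errors tend to zero, provided that

$$\underline c>1+\frac{1}{\kappa_0^2}\Big(\frac54\kappa_2+5\kappa_3+5\kappa_4+5\kappa_5\Big). \tag{4}$$

**Remark 1.** Three conditions are implicit in this statement.

1. It defines $\kappa_1$ and $\kappa_2$ as maxima over time, so it presupposes Assumption 3.
2. Its conclusion forces Assumption 4. Bounded estimates with vanishing errors make $\xi_0$ and $\Delta_i$ bounded. The $\Delta_i$ are polynomials in $t$ by [5, Assumption 3], so they are then constant.
3. It takes $\kappa_0>0$, by [5, Lemma 4]. Example 2 shows that this fails on some graphs, and that (4) is not sufficient without it. We therefore regard $\kappa_0>0$ as part of the original gain condition.

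## IV. Convergence of Estimation

By (3) and Assumption 4, each of the three errors satisfies an equation

$$\dot z_i=A_i(t)z_i-g_i(t)(Hz)_i+w_i(t),\qquad i=1,\dots,M, \tag{5}$$

with the following data.

| $z_i$ | $A_i$ | $g_i$ | $w_i$ |
|---|---|---|---|
| $\tilde\Delta_i$ | $0$ | $c_{\Delta_i}+\dot c_{\Delta_i}$ | $0$ |
| $\tilde S_i$ | $0$ | $c_{S_i}+\dot c_{S_i}$ | $0$ |
| $\tilde\xi_i$ | $\hat S_i$ | $c_{\xi_i}$ | $\tilde S_i\xi_0$ |

Given gains $g_i(t)\ge0$ on an interval, call a differentiable function $v(t)\in\mathbb R^M$ a *barrier of rate $\mu$* if its entries lie between two positive constants and

$$\dot v_i+g_i(Hv)_i\ge\mu v_i,\qquad i=1,\dots,M .$$

Three lemmas precede the theorem. The first shows that a barrier forces decay, the second constructs barriers, and the third simplifies (4). Assumptions 1–3 are in force throughout.

**Lemma 1.** Let $z$ solve (5) on $[t_0,T)$, $T\le\infty$, with each $z_i$ in a real inner product space with norm $|\cdot|$. Suppose that on this interval

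$$\langle x,A_i(t)x\rangle\le\alpha|x|^2\ \text{ for all }x,\qquad |w_i(t)|\le We^{-\nu t},$$

and that there is a barrier $v$ of rate $\mu>\alpha+\nu$. Then $e^{\nu t}|z_i(t)|$ is bounded on $[t_0,T)$ for every $i$.

*Proof.* Put $y_i=Ke^{-\nu t}v_i$ and $y_0=0$. Choose $K$ so large that $|z_i(t_0)|<y_i(t_0)$ and $K(\mu-\alpha-\nu)v_i(t)>W$ for all $i$ and $t$. Then

$$\dot y_i+g_i(Hy)_i\ge(\mu-\nu)y_i>\alpha y_i+|w_i| . \tag{6}$$

We claim that $|z_i|<y_i$ for all $i$ throughout the interval. Otherwise, consider the first time at which $|z_i|=y_i$ for some $i$. At that time $z_i\neq0$, and $|z_j|\le y_j$ for $j=0,\dots,M$. The unit vector $u=z_i/|z_i|$ therefore satisfies $\langle u,z_i-z_j\rangle\ge y_i-y_j$. By (1), (5) and (6),

$$\frac{d}{dt}|z_i|=\langle u,\dot z_i\rangle\le\alpha y_i-g_i(Hy)_i+|w_i|<\dot y_i .$$

This is impossible, because $|z_i|-y_i$ reaches zero from below. Since $v$ is bounded, the claim proves the lemma. ∎

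**Lemma 2.** Suppose that $g_i(t)\ge c>0$ for all $i$ on an interval.

(i) If $c>\beta$, then $p$ is a barrier of rate $(c-\beta)/\bar p$.

(ii) For any $c>0$, put $\lambda=2\bar d(1+\beta)/c$. Then $v_i=1-e^{-\lambda p_i}$ defines a barrier of rate $\lambda e^{-\lambda\bar p}>0$.

*Proof.* Since $1/\bar d\le p_i\le\bar p$, the entries of both functions lie between positive constants.

For (i), $Hp=1_M$ gives $\dot p_i+g_i(Hp)_i\ge c-\beta\ge(c-\beta)p_i/\bar p$.

For (ii), equation (2) says that the average of $p_i-p_j$ with weights $a_{ij}/d_i$ is $1/d_i$. Jensen's inequality and the bound $e^s-1\ge s^2/2$ for $s\ge0$ give

$$e^{\lambda p_i}(Hv)_i=\sum_{j=0}^M a_{ij}\big(e^{\lambda(p_i-p_j)}-1\big)\ge d_i\big(e^{\lambda/d_i}-1\big)\ge\frac{\lambda^2}{2\bar d}.$$

Since $\dot v_i=\lambda\dot p_ie^{-\lambda p_i}$ and $v_i\le1$, it follows that

$$\dot v_i+g_i(Hv)_i\ge\lambda e^{-\lambda p_i}\Big(\frac{c\lambda}{2\bar d}-\beta\Big)=\lambda e^{-\lambda p_i}\ge\lambda e^{-\lambda\bar p}\,v_i .\qquad ∎$$

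**Lemma 3.** If $\kappa_0>0$ and (4) holds, then

$$\underline c>\beta+\bar p\,\|S_0\| . \tag{7}$$

*Proof.* We have $p^\top Qp=2p^\top PHp=2\|p\|^2$, so $\kappa_0\le2$. With $s=\bar p\|S_0\|$, condition (4) then gives

$$\underline c>1+\frac5{16}\beta^2+\frac54s^2=\beta+s+\frac5{16}\Big(\beta-\frac85\Big)^2+\frac54\Big(s-\frac25\Big)^2\ge\beta+s .\qquad ∎$$

**Theorem 1.** Let Assumptions 1–4 hold, together with one of the following conditions:

(a) the gains satisfy (7), as they do under the original condition (4) with $\kappa_0>0$;

(b) no eigenvalue of $S_0$ has positive real part, and the $c_{\xi_i}>0$ are arbitrary.

Then, for all initial estimates, the solution of (3) exists on $[0,\infty)$. The errors $\tilde\xi_i,\tilde S_i,\tilde\Delta_i$ and the local errors converge exponentially to zero, and the gains $c_{S_i},c_{\Delta_i}$ have finite limits. If $\xi_0$ is bounded, all signals in (3) are bounded.

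*Proof.* We treat the displacement, the dynamics matrix and the leader state in turn.

**Part 1.** The variables $(\tilde\Delta_i,c_{\Delta_i})_{i=1}^M$ satisfy a closed differential equation that is polynomial in the state, with coefficients continuous in time. Let $[0,T)$ be its maximal interval of existence. On this interval $\dot c_{\Delta_i}\ge0$, so $g_i=c_{\Delta_i}+\dot c_{\Delta_i}\ge1$.

Lemma 2(ii) gives a barrier of some rate $\mu>0$. By Lemma 1 with $\alpha=W=0$ and $\nu=\mu/2$, there is a constant $K$ such that $\|\tilde\Delta_i\|\le Ke^{-\nu t}$ on $[0,T)$ for all $i$. Consequently,

$$\|\epsilon_{\Delta_i}\|\le2\bar dKe^{-\nu t},\qquad c_{\Delta_i}(t)\le c_{\Delta_i}(0)+\frac{2\bar d^2K^2}{\nu}.$$

The solution is thus bounded, so $T=\infty$. The gains are nondecreasing and bounded, so they converge.

**Part 2.** The variables $(\tilde S_i,c_{S_i})_{i=1}^M$ satisfy the same equation, with the Frobenius inner product. Part 1 applies to them unchanged.

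**Part 3.** Equation (5) for $\tilde\xi$ is now linear with continuous coefficients, so its solution exists on $[0,\infty)$. We choose an inner product on $\mathbb R^N$, a barrier of rate $\mu$, and a number $\alpha_0<\mu$ such that

$$\langle x,S_0x\rangle\le\alpha_0|x|^2\quad\text{for all }x. \tag{8}$$

- In case (a), take the Euclidean inner product, the barrier of Lemma 2(i) with $c=\underline c$, and $\alpha_0=\|S_0\|$. The inequality $\alpha_0<\mu$ is exactly (7).
- In case (b), take the barrier of Lemma 2(ii) with $c=\underline c$, and $\alpha_0=\mu/2$. The matrix $F=S_0-\alpha_0I$ is Hurwitz, so $X=\int_0^\infty e^{F^\top t}e^{Ft}\,dt$ is positive definite and satisfies $F^\top X+XF=-I$. Then $\langle x,y\rangle=x^\top Xy$ satisfies (8).

Fix $\alpha\in(\alpha_0,\mu)$. Since $\hat S_i\to S_0$, there is a time $t_0$ after which $\langle x,\hat S_ix\rangle\le\alpha|x|^2$ for all $i$ and $x$. Since $\tilde S_i$ decays exponentially and $\xi_0$ grows at most polynomially, we have $|\tilde S_i\xi_0|\le We^{-\nu t}$ for some $W$ and some $\nu\in(0,\mu-\alpha)$.

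Lemma 1 on $[t_0,\infty)$ shows that $\tilde\xi_i$ converges exponentially, and by (1) so does $\epsilon_{\xi_i}$. Finally, if $\xi_0$ is bounded, then so is $\hat\xi_i=\xi_0+\tilde\xi_i$, and hence so is every term in (3). ∎

**Remark 2.** By Remark 1 and Lemma 3, case (a) contains [5, Theorem 1]. Case (b) is an addition and is not needed for that purpose.

**Remark 3.** In Lemma 2(ii), the time variation of the network costs a term of order $\lambda$, while convexity contributes a term of order $\lambda^2$. This is why the adaptive gains need not grow to overcome the faults. Their boundedness follows from the decay of the errors.

## V. Examples

The following examples are not used in the proof. They show that two of the conditions made explicit in Remark 1 cannot be omitted.

### A. Example 1: An Exponentially Growing Leader

Take $M=N=1$, $a_{10}\equiv1$, $S_0=3$, $\xi_0=e^{3t}$ and $\tilde S_1(0)=c_{S_1}(0)=1$. From (3), $0<\tilde S_1\le e^{-t}$. Hence $c_{S_1}+\dot c_{S_1}\le\frac32+1$, which gives $\tilde S_1\ge e^{-5t/2}$. In the equation

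$$\dot{\tilde\xi}_1=(\hat S_1-c_{\xi_1})\tilde\xi_1+\tilde S_1\xi_0,$$

the last term is therefore at least $e^{t/2}$. If $\tilde\xi_1$ were bounded, its derivative would tend to infinity, a contradiction. Thus $\tilde\xi_1$ is unbounded for every choice of $c_{\xi_1}$, although $\kappa_0=2$ and all constants in (4) are finite. Some restriction on the leader's growth is needed even for convergence of the errors alone.

### B. Example 2: A Two-follower Chain

Take $M=2$, with $a_{10}\equiv1$, $a_{21}\equiv k-1$ for some $k>4$, and no other links. Then

$$p=\begin{bmatrix}1\\ k/(k-1)\end{bmatrix},\qquad Q=\begin{bmatrix}2&-k\\-k&2k\end{bmatrix},\qquad \det Q=k(4-k)<0,$$

so $\kappa_0<0$. Theorem 1 still applies to this graph through (7) or through case (b), since neither involves $Q$.

Condition (4) by itself is not sufficient here. Let $N=1$, $S_0=3$, $\xi_0\equiv0$ and $\hat S_i(0)=S_0$. Then $\kappa_2=\kappa_3=\kappa_5=0$ and $\kappa_4\le16$. Testing $Q$ on the vector $[3\ \ 1]^\top$ gives $\kappa_0\le(18-4k)/10$, so the right-hand side of (4) tends to $1$ as $k\to\infty$. For large $k$, the gains $c_{\xi_i}=2$ therefore satisfy (4). Yet $\dot{\tilde\xi}_1=\tilde\xi_1$, so every nonzero initial error $\tilde\xi_1(0)$ diverges.

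## VI. Conclusions

The convergence theorem for the observer of [5] follows from one comparison lemma, applied with the barriers $p_i$ and $1-e^{-\lambda p_i}$. Under Assumptions 1–4, the displacement and dynamics estimates converge exponentially because their gains are bounded below. The state estimates converge exponentially when $\underline c>\beta+\bar p\|S_0\|$, which the original gain condition implies. They do so for all positive gains when $S_0$ has no eigenvalue with positive real part.
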